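\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\dd}{\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Wbc}{W_{\mathrm{bc}}}
\newcommand{\Wst}{W_{\mathrm{stop}}}
\newcommand{\Pbc}{\Pi_{\mathrm{bc}}}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1}}

\begin{document}

\title{KL Relaxation of Bi-causal Optimal Transport:\\ Exact Limit and Sharp Rates}
\author{Claude}
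\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bi-causal optimal transport couples two stochastic processes without letting either anticipate the other. Cao, Hoekstra, Xu, Xu and Zhang replace its constraints by Kullback--Leibler penalties of weight $\beta$, and state that the original problem is recovered as $\beta\to\infty$. We determine the limit for arbitrary Markov marginals on $\R^d$ and continuous costs. It is a bi-causal problem stopped at the first time both processes make a non-atomic move. The stated consistency therefore fails for continuous laws, and we characterize the marginals for which it holds. We then prove a quantitative consistency theorem for the same objective and all marginals. If each conditional marginal of the coupling is $L$-Lipschitz in the state of the other process, values and almost minimizers converge whenever $L^d=o(\beta)$. For bounded costs and under a moment condition, the bias is at most of order $\beta^{-1}+(L^d/\beta)^{1/(d+1)}$. Both the rate and the threshold are sharp for every regular, nondegenerate instance. For $L=0$, which contains the architecture used by Cao et al., the bias is $O(1/\beta)$ in every dimension, and we find the best constant.
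\end{abstract}

\tableofcontents

\section{Introduction}

Bi-causal optimal transport (OT) compares two stochastic processes through couplings under which each process, given the past of both, still follows its own transition law. It is the notion of transport suited to multistage optimization and robust finance \citep{PP12,BBLZ17}. Its constraints apply at every date and every pair of states, which makes the problem expensive when the state space is continuous.

\citet{CHXXZ26} propose to optimize over unconstrained Markov kernels instead. They charge $\beta$ times the Kullback--Leibler (KL) divergence between the prescribed transitions and the marginals of these kernels, and minimize the result by policy gradients. The link to the original problem is their Theorem~1. It asserts, without a rate, that for arbitrary Markov marginals the relaxed values and almost minimizers converge to the bi-causal ones as $\beta\to\infty$.

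The difficulty is that the cost is averaged under the coupling being optimized, while the penalty is averaged under the \emph{product} of the marginals. A coupling can visit a set of small product measure and violate the constraints there almost for free. Whether the relaxation is consistent, and how fast it converges, depends on the size of this effect.

\paragraph{Our work and contributions.}
We quantify the effect, and obtain a corrected and stronger form of that theorem.

\emph{Exact limit.}
For all Markov marginals and continuous costs, the relaxed value increases to the value of a \emph{stopped} bi-causal problem (Theorem~\ref{thm:limit}). The conclusion of \citet[Theorem~1]{CHXXZ26} holds for all costs if and only if, at each date before the last, one of the two chains has purely atomic transitions (Corollary~\ref{cor:iff}). In the hedging benchmark of that paper the true value is $8.75$, whereas the relaxed values converge to $1.25$.

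\emph{Consistency and rates for general marginals.}
We keep the objective and introduce classes $\cQ_L$, $0\le L\le\infty$, in which each conditional marginal is $L$-Lipschitz in the state of the other process. Every class contains all Markov bi-causal couplings, and $\cQ_\infty$ is the unrestricted class. With no assumption beyond that of Cao et al., the relaxation over $\cQ_L$ is consistent whenever $L^d=o(\beta)$. We give nonasymptotic bounds on the bias, and on the total variation distance from an almost minimizer to a nearly optimal, exactly bi-causal coupling (Theorem~\ref{thm:rate}).

\emph{Matching lower bounds.}
For every regular, nondegenerate instance with a finite moment of order greater than one, the bias has exact order
\begin{equation}\label{eq:rate}
\mathfrak r(\beta,L):=\min\Big\{1,\ \frac1\beta+\Big(\frac{L^d}{\beta}\Big)^{1/(d+1)}\Big\},
\end{equation}
uniformly in $\beta$ and $L$. When $L^d/\beta\to\infty$, the problem collapses to static transport between the initial laws. For $L=0$, the constant in our upper bound is the best possible for every horizon (Theorem~\ref{thm:sharp}).

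\paragraph{Related literature.}
The closest work is \citet{CHXXZ26}. We know of no other analysis of their relaxation. Dynamic programming and compactness for bi-causal OT go back to \citet{BBLZ17} and \citet{L18}. Entropic schemes, whose regularized problems keep the constraints, are studied by \citet{EP24} and \citet{EK26}. Divergence penalties on static marginals belong to unbalanced transport \citep{LMS18}, and \citet{JXZ26} study large transport penalties for Schr\"odinger bridges. In a static problem there is no conditioning state, so the effect studied here is absent.

A second strand concerns adapted total variation \citep{EP24,AHP25}. \citet{BZ25} prove a sharp adapted Pinsker inequality, and \citet{P26} proves a weighted version. We borrow their step-by-step use of common submeasures and Pinsker's inequality, and our Bernoulli example adapts that of Beiglb\"ock and Zona. These ideas account for the order $1/\beta$ when $L=0$ and costs are bounded. For $L>0$, the penalty is no longer a relative entropy between path laws, and those inequalities do not apply.

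Finally, a mismatch between sampled and visited states is a familiar issue in reinforcement learning \citep{KL02}. It is usually controlled by a concentrability assumption, as in the fitted value iteration of \citet{BH25}. We make no such assumption. Our rounding step is that of \citet{AWR17}, and quantization was used to obtain rates for regularized OT by \citet{EN22}.

\paragraph{Paper organization.}
Section~\ref{sec:setup} defines the problems and the rounding procedure. Section~\ref{sec:limit} identifies the limit of the unrestricted relaxation, and Section~\ref{sec:rates} gives the sharp rates. Section~\ref{sec:app} treats the hedging benchmark and Section~\ref{sec:disc} concludes. The appendices contain the proofs.

\section{Bi-causal transport of Markov sequences and its relaxation}\label{sec:setup}

\subsection{Set-up and notation}

\paragraph{Marginal laws.}
Fix $N\ge1$, and put $S=\R^d$ and $\X=S\times S$. Let $\mu,\mu'$ be Markov laws on $S^{N+1}$ with Borel transition kernels $T_n,T_n'$ and time marginals $\mu_n,\mu_n'$. Set $m_n=\mu_n\otimes\mu_n'$. We place a single dummy state at time $-1$, so that $T_0=\mu_0$ and $T_0'=\mu_0'$ are kernels and $m_{-1}$ is a point mass. The canonical process is $X_n=(Y_n,Y_n')$, and $x=(y,y')$ denotes a state. We write $T_n(y)$ for $T_n(\cdot\,|\,y)$. Sums over $n$ run from $0$ to $N$ unless indicated otherwise.

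We use $\TV(P,P')=\sup_A|P(A)-P'(A)|$ and $\KL(P,P')=\int\log(\dd P/\dd P')\,\dd P$, the latter being $+\infty$ unless $P\ll P'$. Pinsker's inequality reads $\TV^2\le\KL/2$.

\paragraph{Bi-causal couplings.}
Let $\Pi(\cdot,\cdot)$ denote the set of couplings. A law $\pi$ on $\X^{N+1}$ is \emph{bi-causal}, written $\pi\in\Pbc$, if for each $n$ the conditional law of $X_n$ given $X_{0:n-1}$ lies a.s.\ in $\Pi(T_n(Y_{n-1}),T_n'(Y'_{n-1}))$. Given costs $c_n$, let
\[
C=\sum_nc_n(X_n),\qquad \Wbc=\inf_{\pi\in\Pbc}\E_\pi[C].
\]
The following assumption, which is that of \citet[Theorem~1]{CHXXZ26}, is in force throughout.

\begin{assumption}\label{asm:basic}
Each $c_n:\X\to[0,\infty]$ is lower semicontinuous, and $\Wbc<\infty$.
\end{assumption}

Subtracting a constant from $c_n$ shifts the original and relaxed values equally. We therefore \emph{normalize $\inf_\X c_n=0$}. For bounded costs we put $R_n=\sum_{k=n}^N\sup c_k$.

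\paragraph{The stopped problem.}
Let $p_n=T_n(\{Y_n\}\,|\,Y_{n-1})$ and $p_n'=T_n'(\{Y_n'\}\,|\,Y'_{n-1})$ be the probabilities of the moves made at step $n$. They are Borel functions of the respective paths. With $\min\emptyset=\infty$, define
\begin{equation}\label{eq:stop}
\tau=\min\{n\ge0:\ p_n=p_n'=0\},\qquad
\Wst=\inf_{\pi\in\Pbc}\E_\pi\Big[\sum_nc_n(X_n)\one_{\{\tau\ge n\}}\Big].
\end{equation}
Thus no cost is paid after the first step at which both moves are non-atomic.

\subsection{Relaxed formulation}

A \emph{policy} is a sequence $Q=(Q_0,\dots,Q_N)$ of Borel kernels, where $Q_n(x)$ is the law of $X_n$ given $X_{n-1}=x$. Its path law is $\pi^Q$ and its cost is $J(Q)=\E_{\pi^Q}[C]$. The marginals of $Q_n(x)$ are $Q_n^{(1)}(x)$ and $Q_n^{(2)}(x)$. We call $Q$ \emph{exact} if these equal $T_n(y)$ and $T_n'(y')$ for all $n$ and $x$. In that case $\pi^Q\in\Pbc$. The objective of \citet{CHXXZ26} is
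\[
F_\beta(Q)=J(Q)+\beta K(Q),\qquad K(Q)=\sum_n(K_n+K_n'),
\]
where
\[
K_n=\int\KL\big(T_n(y),Q_n^{(1)}(x)\big)\,m_{n-1}(\dd x),\qquad
K_n'=\int\KL\big(T_n'(y'),Q_n^{(2)}(x)\big)\,m_{n-1}(\dd x).
\]

\paragraph{Policy classes.}
For $L\in[0,\infty]$ let $d_L(y,w)=\min\{1,L|y-w|\}$, with $\infty\cdot0=0$. The class $\cQ_L$ consists of the policies such that, for all $n\ge1$ and $y,y',w\in S$,
\begin{equation}\label{eq:lip}
\begin{aligned}
\TV\big(Q_n^{(1)}(y,y'),Q_n^{(1)}(y,w)\big)&\le d_L(y',w),\\
\TV\big(Q_n^{(2)}(y,y'),Q_n^{(2)}(w,y')\big)&\le d_L(y,w).
\end{aligned}
\end{equation}
Nothing is required of the dependence of a marginal on its own state, or of the way the two marginals are coupled. In particular, exact policies belong to every $\cQ_L$. Define
\[
W_{\beta,L}=\inf_{Q\in\cQ_L}F_\beta(Q).
\]
Condition \eqref{eq:lip} is void for $L=\infty$, so $W_{\beta,\infty}$ is the relaxed value of Cao et al.

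\paragraph{Consistency.}
We say that the relaxation is \emph{consistent along $(L_\beta)$} if both of the following hold as $\beta\to\infty$.
\begin{enumerate}
\item[(a)] $W_{\beta,L_\beta}\to\Wbc$.
\item[(b)] If $Q^\beta\in\cQ_{L_\beta}$ and $F_\beta(Q^\beta)-W_{\beta,L_\beta}\to0$, then the laws $\pi^{Q^\beta}$ are weakly relatively compact along every sequence $\beta\to\infty$, and all their limit points are optimal bi-causal couplings.
\end{enumerate}

\subsection{Existence and rounding}

A bi-causal coupling of Markov laws need not be Markov \citep[Example~2.4]{EK26}. The following lemma shows that exact policies nevertheless suffice. For $\Wbc$ it is standard.

\begin{lemma}[Existence]\label{lem:exist}
The set $\Pbc$ is weakly compact. Both $\Wbc$ and $\Wst$ are attained by exact policies. Each is the limit, as $r\to\infty$, of the corresponding value for the costs $c_n\wedge r$.
\end{lemma}

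In particular, $0\le W_{\beta,L}\le\Wbc$. To bound $W_{\beta,L}$ from below, we convert an arbitrary policy into an exact one. Put
\[
e_n(x)=\TV\big(T_n(y),Q_n^{(1)}(x)\big),\qquad e_n'(x)=\TV\big(T_n'(y'),Q_n^{(2)}(x)\big).
\]

\begin{lemma}[Rounding]\label{lem:round}
To each policy $Q$ one can associate an exact policy $\widehat Q$ with the following properties. Write $\widehat\pi=\pi^{\widehat Q}$. For $\sigma=\tau$ or $\sigma=\infty$, let
$\epsilon_n^\sigma=\E_{\widehat\pi}[(e_n+e_n')(X_{n-1})\one_{\{\sigma\ge n\}}]$.
Then $\TV(\pi^Q,\widehat\pi)\le\sum_n\epsilon_n^\infty$. If the costs are bounded, then also
\[
\E_{\widehat\pi}\Big[\sum_nc_n(X_n)\one_{\{\sigma\ge n\}}\Big]\le J(Q)+\sum_nR_n\epsilon_n^\sigma .
\]
\end{lemma}

Here the errors $e_n,e_n'$ are averaged under a bi-causal coupling, whereas $K(Q)$ controls them under $m_{n-1}$. The next two sections compare these averages.

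\section{Exact limit of the relaxed problem}\label{sec:limit}

We begin with the unrestricted class. No regularity of the transition kernels is assumed.

\begin{theorem}[Exact limit]\label{thm:limit}
Under Assumption~\ref{asm:basic}:
\begin{enumerate}
\item[(i)] $\lim_{\beta\to\infty}W_{\beta,\infty}\ge\Wst$.
\item[(ii)] If the costs are finite and continuous, then, as $\beta\to\infty$,
\[
W_{\beta,\infty}\ \uparrow\ \inf\{J(Q):K(Q)=0\}\ =\ \Wst .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Proof sketch]
Before $\tau$, bi-causal couplings are uniformly absolutely continuous with respect to $\mu\otimes\mu'$. Together with rounding, this gives (i). At time $\tau=n$, the two non-atomic moves can be recoupled, at almost no cost, to land in an $m_n$-null set. From there the policy moves to cheap states and is never penalized. The main point is that one null set must serve for almost all previous states, although the transition laws from those states may be mutually singular (Lemma~\ref{lem:null}).
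\end{remark}

\begin{corollary}[Characterization of consistency]\label{cor:iff}
For given $\mu,\mu'$, the following are equivalent.
\begin{enumerate}
\item[(i)] The relaxation with $L=\infty$ is consistent for all costs satisfying Assumption~\ref{asm:basic}.
\item[(ii)] $W_{\beta,\infty}\to\Wbc$ for all smooth bounded costs.
\item[(iii)] For each $n\in\{0,\dots,N-1\}$, either $T_n(y)$ is purely atomic for $\mu_{n-1}$-a.e.\ $y$, or $T_n'(y')$ is purely atomic for $\mu'_{n-1}$-a.e.\ $y'$.
\end{enumerate}
\end{corollary}

Thus Theorem~1 of \citet{CHXXZ26} does not hold in its stated generality. Its proof uses that a vanishing penalty forces the correct path marginals (Appendix~B.1 of that paper, Steps~2 and~4), and this implication fails. That theorem is phrased with weak closures of the feasible sets, which does not help. Enlarging the relaxed set can only lower the infimum, and the closure of the Markov bi-causal couplings still has value $\Wbc$ by Lemma~\ref{lem:exist}.

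\begin{remark}[Versions of the kernels]\label{rem:version}
The failure does not come from choosing kernels at states that $\pi^Q$ never visits. Suppose that $\E_{\mu\otimes\mu'}[C]<\infty$, and let $\rho_n$ be the law of $X_n$ under $\pi^Q$. For $\eta\in(0,1)$ put
\[
\rho_n^\eta=(1-\eta)\rho_n+\eta m_n,\qquad s_n=\eta\frac{\dd m_n}{\dd\rho_n^\eta}\in[0,1],\qquad
Q_n^\eta=(1-s_{n-1})Q_n+s_{n-1}\,T_n\otimes T_n'.
\]
By induction, $Q^\eta$ has time marginals $\rho_n^\eta$. Hence $J(Q^\eta)\to J(Q)$ as $\eta\to0$, and $K(Q^\eta)\le K(Q)$ by convexity. Since $m_n\ll\rho_n^\eta$, the penalty of $Q^\eta$ is determined by its path law. Restricting to such laws therefore leaves $W_{\beta,\infty}$ unchanged.
\end{remark}

\section{Convergence guarantee and sharp rates}\label{sec:rates}

\subsection{Recovering the bi-causal problem for general marginals}

For finite $L$, a violation at one state forces violations at nearby states, where the product measure can detect them. We express this through the quantization error
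\[
q_{L,M}(\nu)=\inf_{Z\subset S,\ 1\le|Z|\le M}\int\min_{z\in Z}d_L(y,z)\,\nu(\dd y),\qquad
q_{L,M}=\max_{0\le n<N}\max\{q_{L,M}(\mu_n),q_{L,M}(\mu_n')\}.
\]
Note that $q_{0,1}=0$.

\begin{theorem}[Consistency and rates]\label{thm:rate}
Under Assumption~\ref{asm:basic}:
\begin{enumerate}
\item[(i)] \emph{(Consistency).} If $L_\beta^d/\beta\to0$, the relaxation is consistent along $(L_\beta)$.

\item[(ii)] \emph{(Bounded costs).} If the costs are bounded, then for all $\beta>0$, $L\in[0,\infty]$ and integers $M\ge1$,
\begin{equation}\label{eq:master}
0\le\Wbc-W_{\beta,L}\le\Delta:=4q_{L,M}\sum_nR_n+\frac{M}{4\beta}\sum_nR_n^2 .
\end{equation}
In particular, for all marginals and in every dimension,
\begin{equation}\label{eq:L0}
0\le\Wbc-W_{\beta,0}\le\frac1{4\beta}\sum_nR_n^2 .
\end{equation}
If $\mu_n,\mu_n'$, $n<N$, have a finite moment of some order $p>1$, then $\Wbc-W_{\beta,L}\le\kappa\,\mathfrak r(\beta,L)$, where $\mathfrak r$ is given by \eqref{eq:rate} and $\kappa$ does not depend on $\beta$ or $L$.

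\item[(iii)] \emph{(Unbounded costs).} Suppose $c_n(y,y')\le g_n(y)+g_n'(y')$ with nonnegative $g_n\in L^2(\mu_n)$ and $g_n'\in L^2(\mu_n')$. Put $G_n=\sum_{k\ge n}g_k(Y_k)$ and $G_n'=\sum_{k\ge n}g_k'(Y_k')$. Then
\[
0\le\Wbc-W_{\beta,0}\le\Delta:=\frac1\beta\sum_n\big(\E_\mu[G_n^2]+\E_{\mu'}[(G_n')^2]\big).
\]

\item[(iv)] \emph{(Almost minimizers).} In case (ii), or in case (iii) with $L=0$ and $M=1$, let $Q\in\cQ_L$ satisfy $F_\beta(Q)\le W_{\beta,L}+\varepsilon$. Then the exact policy $\widehat Q$ satisfies $J(\widehat Q)\le\Wbc+\Delta+\varepsilon$ and
\[
\TV\big(\pi^Q,\pi^{\widehat Q}\big)\le4(N+1)q_{L,M}+\sqrt{\frac{(N+1)M(4\Delta+2\varepsilon)}{\beta}} .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Proof sketch]
We divide the state space of the other process into $M$ cells. Under \eqref{eq:lip}, replacing $e_n$ by its cell averages costs at most $2q_{L,M}$. Under any coupling of the true marginals, the cell averages have mean at most $\sqrt{MK_n/2}$. The rounded policy has the true marginals, so this estimate can be inserted in Lemma~\ref{lem:round}. Only one coordinate is quantized, which is why the exponent involves $d$ and not $2d$.
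\end{remark}

For $L=0$ and $\varepsilon=O(1/\beta)$, part (iv) places $\pi^Q$ within total variation $O(1/\beta)$ of a bi-causal coupling that is $O(1/\beta)$-optimal. For chains with at most $M$ states at each date, $q_{\infty,M}=0$, so \eqref{eq:master} also gives the rate $M/\beta$ for the unrestricted class.

\subsection{Lower bounds and the consistency threshold}

Suppose that the costs are bounded and continuous, and that $T_n,T_n'$ are weakly continuous. Define $V_N=c_N$ and
\[
V_n=c_n+P_n,\qquad P_n(y,y')=\min_{\gamma\in\Pi(T_{n+1}(y),T'_{n+1}(y'))}\int V_{n+1}\,\dd\gamma\qquad(0\le n<N).
\]
For a bounded continuous cost, the OT value is weakly continuous in the marginals, and optimal plans can be selected measurably \citep[Theorem~5.20 and Corollary~5.22]{V09}. So $V_n$ and $P_n$ are bounded and continuous, and there are exact kernels $Q_1^*,\dots,Q_N^*$ attaining the minima. Backward induction and Lemma~\ref{lem:exist} give the usual formula
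\begin{equation}\label{eq:dpp}
\Wbc=\min_{\rho\in\Pi(\mu_0,\mu_0')}\int V_0\,\dd\rho .
\end{equation}

\begin{assumption}\label{asm:reg}
The costs are bounded and continuous, the kernels are weakly continuous, and $\mu_0,\mu_0'$ have bounded Lebesgue densities. Moreover, some minimizer $\rho^*$ of \eqref{eq:dpp} has a point $\bar x=(\bar y,\bar y')$ in its support with
\[
P_0(\bar x)>\inf\big\{V_1(z,z'):\ z\in\operatorname{supp}T_1(\bar y),\ z'\in\operatorname{supp}T_1'(\bar y')\big\}.
\]
\end{assumption}

The last condition says that reweighting the first transitions can lower the cost. It holds, for example, if $c_n=\min\{1,|y-y'|^2\}$ and the two sequences are i.i.d.\ with different nondegenerate Gaussian laws, since then $V_1-c_1$ is constant.

\begin{theorem}[Sharpness]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] \emph{(Rate).} Under Assumption~\ref{asm:reg}, there is $\kappa'>0$ such that $\Wbc-W_{\beta,L}\ge\kappa'\,\mathfrak r(\beta,L)$ for all $\beta>0$ and $L\in[0,\infty]$.
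\item[(ii)] \emph{(Collapse).} Suppose that the costs are bounded and continuous and that $\mu_0,\mu_0'$ have bounded densities. If $\beta\to\infty$ and $L_\beta^d/\beta\to\infty$, then
\[
W_{\beta,L_\beta}\to\min_{\rho\in\Pi(\mu_0,\mu_0')}\int c_0\,\dd\rho .
\]
\item[(iii)] \emph{(Best constant).} For all $d$, $N$, $r_0,\dots,r_N>0$ and $\varepsilon>0$, there are finitely supported Markov laws and continuous costs with $\sup c_n=r_n$ such that
\[
\liminf_{\beta\to\infty}\beta\,(\Wbc-W_{\beta,0})\ge\frac{1-\varepsilon}{4}\sum_nR_n^2 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Proof sketch]
We place the initial coupling on the graph of a bijection and perturb the next transitions by $\delta$ on that graph. The perturbation can decay to zero within distance $\delta/L$ in the other coordinate. It gains order $\delta$ and pays a penalty of order $\beta\delta^2\min\{1,(\delta/L)^d\}$. Optimizing $\delta$ gives (i), and taking $\delta$ close to $1$ gives (ii).
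\end{remark}

Theorems~\ref{thm:rate}(i)--(ii) and~\ref{thm:sharp}(i) immediately yield the following.

\begin{corollary}[Sharp threshold]\label{cor:threshold}
Under Assumption~\ref{asm:reg}, the relaxation is consistent along $(L_\beta)$ if and only if $L_\beta^d/\beta\to0$. If the time marginals also have a finite moment of order $p>1$, then
\[
\kappa'\,\mathfrak r(\beta,L)\le\Wbc-W_{\beta,L}\le\kappa\,\mathfrak r(\beta,L)\qquad\text{for all }\beta>0,\ L\in[0,\infty].
\]
\end{corollary}

\section{Application: robust hedging}\label{sec:app}

Consider the subhedging benchmark of \citet[Section~6.1.2]{CHXXZ26}. Here $d=1$ and $N=5$. The chains are random walks started at $1$ and $2$, with centered Gaussian increments of standard deviations $1$ and $1/2$. The costs are $c_0=0$ and $c_n=(y-y')^2$ for $n\ge1$.

\paragraph{The unrestricted class.}
Under a bi-causal coupling, $Y-Y'$ is a martingale whose increments have variance at least $(1-1/2)^2$. Equality holds for comonotone increments. Moreover, $\tau=1$ almost surely. Hence
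\[
\Wbc=\sum_{n=1}^5\Big(1+\frac n4\Big)=8.75,\qquad \Wst=1+\frac14=1.25 .
\]
By Theorem~\ref{thm:limit}, $W_{\beta,\infty}\le1.25$ for every $\beta$, and $W_{\beta,\infty}\to1.25$.

\paragraph{The implemented class.}
The experiments in that paper nevertheless return values near $8.75$. In their architecture (Appendix~E there), each marginal flow is conditioned only on its own previous state, and the other state enters only through a copula. These policies lie in $\cQ_0$. Theorem~\ref{thm:rate}(iii), with $g_n(y)=g_n'(y)=2y^2$, gives $W_{\beta,0}=8.75-O(1/\beta)$. So no policy with this architecture has an objective more than $O(1/\beta)$ below the true price.

\section{Discussion}\label{sec:disc}

With a penalty sampled from independent paths, the dependence of each marginal on the other state governs the bias. Such dependence is not needed to represent an optimal coupling. Under the hypotheses of Corollary~\ref{cor:threshold}, allowing any fixed $0<L<\infty$ slows the rate from $\beta^{-1}$ to $\beta^{-1/(d+1)}$, and allowing $L=\infty$ changes the limit. This favors architectures in $\cQ_0$.

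Our results concern the variational problem, and do not address the optimization error of policy gradients. We also leave open the limit when $L^d/\beta$ tends to a positive constant, and whether Theorem~\ref{thm:limit}(ii) extends to lower semicontinuous costs.

\appendix

\section{Omitted proofs in Section~\ref{sec:setup}}

For kernels between standard Borel spaces, Radon--Nikodym derivatives and disintegrations can be chosen jointly measurable in the parameter \citep[Chapter~1]{K17}. We always use such versions.

\subsection{Proof of Lemma~\ref{lem:exist}}

\step{Step 1: Compactness and semicontinuity.}
The set $\Pi(\mu,\mu')$ is weakly compact and contains $\Pbc$. Let $f$ be bounded and continuous, and let $g,g'$ be bounded and Borel. Then
\begin{equation}\label{eq:cont}
\pi\mapsto\E_\pi[f(X_{0:N})\,g(Y_{0:N})\,g'(Y'_{0:N})]\quad\text{is continuous on }\Pi(\mu,\mu').
\end{equation}
Indeed, approximate $g$ in $L^1(\mu)$ and $g'$ in $L^1(\mu')$ by continuous functions with the same bounds. The resulting continuous functionals converge uniformly on $\Pi(\mu,\mu')$.

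Bi-causality is equivalent to the identities
\[
\E_\pi\Big[f(X_{0:n-1})\Big(h(Y_n)-\int h\,\dd T_n(Y_{n-1})\Big)\Big]=0
\]
for bounded continuous $f,h$, together with their analogues for $Y'$. By \eqref{eq:cont}, $\Pbc$ is closed, and hence compact.

The indicator $\one_{\{\tau\ge n\}}=\prod_{k<n}(1-\one_{\{p_k=0\}}\one_{\{p_k'=0\}})$ is a finite linear combination of products $g(Y_{0:N})g'(Y'_{0:N})$. Each $c_n$ is an increasing limit of nonnegative bounded continuous functions. By \eqref{eq:cont}, both objectives are lower semicontinuous on $\Pbc$, so their minima are attained. The truncation claim follows because the minima of an increasing sequence of lower semicontinuous functions on a compact set converge to the minimum of their supremum.

\step{Step 2: Reduction to exact policies.}
Fix $\pi\in\Pbc$, and let $\sigma=\tau$ or $\sigma=\infty$. Let $Q_n$ be a conditional law of $X_n$ given $X_{n-1}$ under the restriction of $\pi$ to $\{\sigma\ge n\}$. This event depends only on $X_{0:n-1}$. Hence $Q_n(x)\in\Pi(T_n(y),T_n'(y'))$ outside a Borel set that is null for the restricted law of $X_{n-1}$. On that set, use $T_n(y)\otimes T'_n(y')$.

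The event $\{\sigma\ge n+1\}$ is the intersection of $\{\sigma\ge n\}$ with an event depending only on $(X_{n-1},X_n)$. By induction, $(X_{n-1},X_n)$ has the same law on $\{\sigma\ge n\}$ under $\pi$ and $\pi^Q$. The two objectives therefore agree. \qed

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

\step{Step 1: One transition.}
We follow \citet{AWR17}. Fix $n$ and $x$, and drop them from the notation. Let $t,v$ be the densities of $T,Q^{(1)}$ with respect to their sum. Put $a=\min\{1,t/v\}$, with $a=1$ where $v=0$. Define $t',v',a'$ from $T',Q^{(2)}$ in the same way, and set
\[
\widetilde Q(\dd z,\dd z')=a(z)a'(z')\,Q(\dd z,\dd z').
\]
The marginals of $\widetilde Q$ are dominated by $T$ and $T'$. Its missing mass satisfies
\[
\zeta:=1-\widetilde Q(\X)\le\int(1-a)\,\dd Q^{(1)}+\int(1-a')\,\dd Q^{(2)}=e+e'.
\]
Let $Z=(T-\widetilde Q^{(1)})\otimes(T'-\widetilde Q^{(2)})/\zeta$, with $Z=0$ if $\zeta=0$. Then $Z$ has mass $\zeta$, and $\widehat Q:=\widetilde Q+Z$ belongs to $\Pi(T,T')$.

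\step{Step 2: The path law.}
Let $\widetilde\pi_{0:k}=\widetilde Q_0\otimes\dots\otimes\widetilde Q_k$. This measure is dominated by the law of $X_{0:k}$ under each of $\pi^Q$ and $\widehat\pi$. Telescoping gives
\begin{equation}\label{eq:tele}
\widehat\pi_{0:k}=\widetilde\pi_{0:k}+\sum_{n=0}^k\widetilde\pi_{0:n-1}\otimes Z_n\otimes\widehat Q_{n+1}\otimes\dots\otimes\widehat Q_k .
\end{equation}
The $n$-th summand has mass at most $\epsilon_n^\infty$. Taking $k=N$ proves the total variation bound.

Now integrate $c_k(X_k)\one_{\{\sigma\ge k\}}$ against \eqref{eq:tele}. The first term contributes at most $\E_{\pi^Q}[c_k(X_k)]$. For $n\le k$ we have $\one_{\{\sigma\ge k\}}\le\one_{\{\sigma\ge n\}}$, and the latter depends only on $X_{0:n-1}$. So the $n$-th summand contributes at most $\epsilon_n^\sigma\sup c_k$. Summing over $k$ completes the proof. \qed

\subsection{Supporting lemma}

\begin{lemma}[Criterion for consistency]\label{lem:crit}
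Suppose that $\TV(\pi^{Q^\beta},\pi^{\widehat Q^\beta})\to0$ for every family $Q^\beta\in\cQ_{L_\beta}$ with $K(Q^\beta)=O(1/\beta)$. Then the relaxation is consistent along $(L_\beta)$.
\end{lemma}

\begin{proof}
Take any family $Q^\beta\in\cQ_{L_\beta}$ with $F_\beta(Q^\beta)-W_{\beta,L_\beta}\to0$. Then $\beta K(Q^\beta)\le\Wbc+o(1)$. By Lemma~\ref{lem:exist}, every sequence $\beta\to\infty$ has a subsequence along which $\pi^{\widehat Q^\beta}$ converges weakly to some $\pi^*\in\Pbc$. By hypothesis, $\pi^{Q^\beta}$ has the same limit. Along this subsequence, lower semicontinuity gives
\[
\Wbc\le\E_{\pi^*}[C]\le\liminf J(Q^\beta)\le\liminf W_{\beta,L_\beta}\le\limsup W_{\beta,L_\beta}\le\Wbc .
\]
Both requirements follow.
\end{proof}

\section{Omitted proofs in Section~\ref{sec:limit}}

The proofs use Lemmas~\ref{lem:dom} and~\ref{lem:null}, which are given in Section~\ref{app:support}. For $\theta\in(0,1)$ put
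\[
\omega(\theta)=\sum_n\big[\mu(0<p_n<\theta)+\mu'(0<p_n'<\theta)\big].
\]
Note that $\omega(\theta)\to0$ as $\theta\downarrow0$.

\subsection{Proof of Theorem~\ref{thm:limit}}

The value $W_{\beta,\infty}$ is nondecreasing in $\beta$, and is at most $\inf\{J(Q):K(Q)=0\}$. It therefore suffices to prove (i) and, for finite continuous costs, that this infimum is at most $\Wst$.

\step{Step 1: Lower bound.}
Let $Q$ be any policy. Pinsker's inequality gives $\int e_n^2\,\dd m_{n-1}\le K_n/2$, and likewise for $e_n'$. Lemma~\ref{lem:dom}, applied to $\widehat\pi$ at time $n-1$, yields
\begin{equation}\label{eq:epstau}
\epsilon_n^\tau\le2\omega(\theta)+\sqrt{K_n/(2\theta^n)}+\sqrt{K_n'/(2\theta^n)} .
\end{equation}
We use the elementary inequality
\begin{equation}\label{eq:young}
R\sqrt{Mk/2}\le\beta k+\frac{MR^2}{8\beta}\qquad(R,M,k\ge0).
\end{equation}
For bounded costs, Lemma~\ref{lem:round} with $\sigma=\tau$, together with \eqref{eq:epstau} and \eqref{eq:young}, gives
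\[
\Wst\le F_\beta(Q)+\sum_n\Big(2\omega(\theta)R_n+\frac{R_n^2}{4\beta\theta^n}\Big).
\]
Take the infimum over $Q$, let $\beta\to\infty$, and then let $\theta\downarrow0$. This proves (i) for bounded costs. In general, replacing $c_n$ by $c_n\wedge r$ can only lower $W_{\beta,\infty}$. So (i) follows from Lemma~\ref{lem:exist} on letting $r\to\infty$.

\step{Step 2: Recoupling the non-atomic moves.}
Assume now that the costs are finite and continuous. Fix $\varepsilon>0$ and an exact policy $Q^*$ attaining $\Wst$. Put
\[
D_n(x)=\{(z,z'):\ T_n(\{z\}\,|\,y)=T_n'(\{z'\}\,|\,y')=0\}.
\]
Fix $n$. The maximal half-open dyadic cubes of side at most $1$ on which $c_n$ oscillates by at most $\varepsilon$ form a countable partition $(B_i)_{i\ge1}$ of $\X$. Each $B_i$ is a product of two cubes of $S$.

Let $\gamma_{x,i}$ be the restriction of $Q_n^*(x)$ to $D_n(x)\cap B_i$. Its marginals are atomless, because they are dominated by the non-atomic parts of $T_n(y)$ and $T_n'(y')$. Apply Lemma~\ref{lem:null} with $m=m_n$ to the normalized marginals of the nonzero $\gamma_{x,i}$. The parameter is $(x,i)$, with the measure $m_{n-1}\otimes\sum_i2^{-i}\delta_i$. We obtain a Borel set $A_n$ with $m_n(A_n)=0$, and measures $\bar\gamma_{x,i}$ with the same marginals as $\gamma_{x,i}$. For $m_{n-1}$-a.e.\ $x$, all the $\bar\gamma_{x,i}$ are concentrated on $A_n$.

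Since $D_n(x)\cap B_i$ is a product set, $\bar\gamma_{x,i}$ is still concentrated on it. Replace each $\gamma_{x,i}$ by $\bar\gamma_{x,i}$ in $Q_n^*(x)$. The result is an exact kernel $\bar Q_n(x)$ that agrees with $Q_n^*(x)$ outside $D_n(x)$ and satisfies
\begin{equation}\label{eq:bar}
\int c_n\,\dd\bar Q_n(x)\le\int c_n\,\dd Q_n^*(x)+\varepsilon,\qquad
\bar Q_n\big(D_n(x)\setminus A_n\,\big|\,x\big)=0\quad m_{n-1}\text{-a.e.}
\end{equation}

\step{Step 3: A policy with zero penalty.}
The open set $\{c_n<\varepsilon\}$ is nonempty, so it contains a point $b_n$ with $m_n(\{b_n\})=0$. Add $b_n$ to $A_n$. Define $Q_0=\bar Q_0$ and, for $n\ge1$,
\[
Q_n(x)=\begin{cases}\delta_{b_n},&x\in A_{n-1},\\ \bar Q_n(x),&x\notin A_{n-1}.\end{cases}
\]
Since $m_{n-1}(A_{n-1})=0$, we have $K(Q)=0$.

Let $\lambda_n$ be the law of $X_n$ on $\{\tau>n\}$ under $\pi^{Q^*}$, with $\lambda_{-1}=m_{-1}$. Then $\lambda_n(B)=\int Q_n^*(B\setminus D_n(x)\,|\,x)\,\lambda_{n-1}(\dd x)$, and $\lambda_n\ll m_n$ by Lemma~\ref{lem:dom}. Let $\rho_n$ be the law of $X_n$ under $\pi^Q$. We claim that
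\begin{equation}\label{eq:rho}
\rho_n=\lambda_{n-1}\bar Q_n+(1-|\lambda_{n-1}|)\,\delta_{b_n},
\end{equation}
where $|\cdot|$ denotes total mass. This is clear for $n=0$. If it holds for $n$, then \eqref{eq:bar} and $\lambda_{n-1}\ll m_{n-1}$ show that $\rho_n$ is the sum of $\lambda_n$ and a measure concentrated on $A_n$. Since $\lambda_n(A_n)=0$, the claim for $n+1$ follows from the definition of $Q_{n+1}$.

By \eqref{eq:bar} and \eqref{eq:rho},
\[
\int c_n\,\dd\rho_n\le\E_{\pi^{Q^*}}[c_n(X_n)\one_{\{\tau\ge n\}}]+\varepsilon .
\]
Hence $J(Q)\le\Wst+(N+1)\varepsilon$. As $\varepsilon$ is arbitrary, (ii) follows. \qed

\subsection{Proof of Corollary~\ref{cor:iff}}

Clearly (i) implies (ii). Suppose that (iii) fails at some $n<N$. Then $\mu(p_n=0)>0$ and $\mu'(p_n'=0)>0$, so $(\mu\otimes\mu')(\tau<N)>0$. Take $c_N(y,y')=e^{-|y|^2}$ and all other costs zero. Theorem~\ref{thm:limit} gives
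\[
\lim_{\beta\to\infty}W_{\beta,\infty}=\Wst\le\E_{\mu\otimes\mu'}\big[e^{-|Y_N|^2}\one_{\{\tau\ge N\}}\big]<\E_\mu\big[e^{-|Y_N|^2}\big]=\Wbc .
\]
Thus (ii) implies (iii).

Under (iii), $\tau\ge N$ almost surely for every coupling of $\mu$ and $\mu'$, so $\epsilon_n^\infty=\epsilon_n^\tau$. If $K(Q^\beta)\to0$, then Lemma~\ref{lem:round} and \eqref{eq:epstau} give
\[
\limsup_{\beta\to\infty}\TV\big(\pi^{Q^\beta},\pi^{\widehat Q^\beta}\big)\le2(N+1)\omega(\theta)
\]
for every $\theta$. Letting $\theta\downarrow0$ and applying Lemma~\ref{lem:crit} proves (i). \qed

\subsection{Supporting lemmas and proofs}\label{app:support}

\begin{lemma}[Domination before $\tau$]\label{lem:dom}
For $\pi\in\Pbc$, $-1\le n\le N$, $\theta\in(0,1)$, and Borel $f$ with values in $[0,1]$,
\[
\E_\pi[f(X_n)\one_{\{\tau>n\}}]\le\omega(\theta)+\Big(\theta^{-(n+1)}\int f^2\,\dd m_n\Big)^{1/2}.
\]
In particular, the law of $X_n$ on $\{\tau>n\}$ is absolutely continuous with respect to $m_n$.
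\end{lemma}

\begin{proof}
The case $n=-1$ is trivial. Let $T,T'$ be probability measures and $\gamma\in\Pi(T,T')$. Let $H,H'$ be their finite sets of atoms of mass at least $\theta$. For a Borel set $B\subset H\times S$ with sections $B_z$,
\[
\gamma(B)\le\sum_{z\in H}T'(B_z)\le\theta^{-1}(T\otimes T')(B).
\]
The same bound holds for $B\subset S\times H'$. By additivity, it holds for subsets of $(H\times S)\cup(S\times H')$.

Apply this to the successive conditional laws of $\pi$. On the event $G=\bigcap_{k\le n}\{\max(p_k,p_k')\ge\theta\}$, the law of $X_{0:n}$ under $\pi$ is at most $\theta^{-(n+1)}$ times its law under $\mu\otimes\mu'$. Also, $\pi(\{\tau>n\}\setminus G)\le\omega(\theta)$. The Cauchy--Schwarz inequality on $G$ gives the bound. For the last assertion, take $f$ to be the indicator of an $m_n$-null set and let $\theta\downarrow0$.
\end{proof}

The next proof combines a second-moment argument of the kind used for projections by \citet{K68} with the exhaustion argument for shift couplings of \citet{T96}.

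\begin{lemma}[Coupling on a common null set]\label{lem:null}
Let $\lambda$ be a finite measure on a standard Borel space $\Xi$. Let $\alpha_\xi,\alpha_\xi'$, $\xi\in\Xi$, be kernels of atomless probability measures on $S$, and let $m$ be a probability measure on $\X$. Then there are a Borel set $A$ with $m(A)=0$ and a kernel $\gamma_\xi\in\Pi(\alpha_\xi,\alpha'_\xi)$ such that $\gamma_\xi(A)=1$ for $\lambda$-a.e.\ $\xi$.
\end{lemma}

\begin{proof}
\leavevmode
\step{Step 1: A map that makes the measures absolutely continuous.}
Put $\nu_\xi=(\alpha_\xi+\alpha_\xi')/2$. The finite measure $\Lambda=\int\nu_\xi\otimes\nu_\xi\,\lambda(\dd\xi)$ does not charge the diagonal. We can therefore choose levels $\ell_1<\ell_2<\cdots$ with
\[
\Lambda\{(z,w):I_j(z)=I_j(w)\}\le4^{-j},
\]
where $I_j(z)$ is the dyadic cube of level $\ell_j$ containing $z$. Attach independent fair bits to all cubes at these levels, and let $\chi_j(z)$ be the bit of $I_j(z)$. Define
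\[
H_k(\xi)=2^k\sum_{u\in\{0,1\}^k}\nu_\xi\big((\chi_1,\dots,\chi_k)=u\big)^2 .
\]
For fixed bits, consider the law of $(\chi_j)_{j\ge1}$ under $\nu_\xi$. Its densities on the first $k$ coordinates, relative to fair coin tossing, form a martingale with second moments $H_k(\xi)$. In particular, $H_k(\xi)$ is nondecreasing in $k$.

If $z,w$ share exactly $j$ of their first $k$ cubes, then their first $k$ bits agree with probability $2^{j-k}$. As the cubes are nested, averaging over the bits gives
\[
\E\int H_k\,\dd\lambda\le\lambda(\Xi)+\sum_{j\ge1}2^j4^{-j}=\lambda(\Xi)+1 .
\]
By monotone convergence, we can fix the bits so that $\sup_kH_k(\xi)<\infty$ for $\lambda$-a.e.\ $\xi$. For such $\xi$, the martingale converges in $L^2$, and its limit is a density for the law of the whole sequence. Set $\chi=\sum_j2^{-j}\chi_j$. The images of $\alpha_\xi$ and $\alpha'_\xi$ under $\chi$ then have Lebesgue densities $f_\xi$ and $f'_\xi$ on $\R$.

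\step{Step 2: The null set.}
There are uncountably many disjoint cosets of $\mathbb Q$ in $\R$. So for some coset $\{s_1,s_2,\dots\}$, the Borel set
\[
A=\big\{(z,z'):\ \chi(z')-\chi(z)\in\{s_1,s_2,\dots\}\big\}
\]
satisfies $m(A)=0$.

\step{Step 3: The couplings.}
Fix $\xi$ with $\sup_kH_k(\xi)<\infty$. Start from $f_0=f_\xi$ and $f_0'=f_\xi'$, and define
\[
h_i(u)=\min\{f_{i-1}(u),f'_{i-1}(u+s_i)\},\qquad f_i=f_{i-1}-h_i,\qquad f_i'=f'_{i-1}-h_i(\cdot-s_i).
\]
The decreasing limits $f_\infty,f_\infty'$ are nonnegative and have equal integrals. They satisfy $f_\infty(u)f_\infty'(u+s_i)=0$ for all $u$ and $i$. The function
\[
s\mapsto\int(f_\infty\wedge1)(u)\,(f_\infty'\wedge1)(u+s)\,\dd u
\]
is continuous, as both factors are in $L^2$. It vanishes on a dense set, and hence everywhere. Integrating in $s$ shows that one of $f_\infty,f_\infty'$ vanishes a.e., and so both do.

Thus $\sum_ih_i=f_\xi$ and $\sum_ih_i(\cdot-s_i)=f_\xi'$ a.e. It follows that
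\[
\gamma_\xi=\sum_i\int h_i(u)\,\alpha_\xi(\cdot\,|\,\chi=u)\otimes\alpha'_\xi(\cdot\,|\,\chi=u+s_i)\,\dd u
\]
couples $\alpha_\xi$ and $\alpha_\xi'$ and is concentrated on $A$. Each operation above is measurable in $\xi$. For the remaining $\xi$, take the product coupling.
\end{proof}

\section{Omitted proofs in Section~\ref{sec:rates}}

The proofs use Lemmas~\ref{lem:transfer}--\ref{lem:perturb}, which are given in Section~\ref{app:support2}.

\subsection{Proof of Theorem~\ref{thm:rate}}

Let $Q\in\cQ_L$. We may assume $F_\beta(Q)<\infty$ when bounding values. By \eqref{eq:lip}, $e_n(y,\cdot)$ and $e_n'(\cdot,y')$ are $1$-Lipschitz for $d_L$. Under $\widehat\pi$, the law of $X_{n-1}$ couples $\mu_{n-1}$ and $\mu'_{n-1}$. Lemma~\ref{lem:transfer}, its mirror image, and Pinsker's inequality give
\begin{equation}\label{eq:epsinf}
\epsilon_n^\infty\le4q_{L,M}+\sqrt{MK_n/2}+\sqrt{MK_n'/2}.
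\end{equation}
For $n=0$, this follows from Pinsker's inequality alone. By Lemma~\ref{lem:round} and Cauchy--Schwarz,
\begin{equation}\label{eq:tv}
\TV(\pi^Q,\widehat\pi)\le4(N+1)q_{L,M}+\sqrt{(N+1)MK(Q)} .
\end{equation}

\step{Part (i): Consistency.}
Divide $[-r,r]^d$ into $\lfloor M^{1/d}\rfloor^d$ equal cubes and use their centers. This gives
\[
q_{L,M}(\nu)\le\nu\big(S\setminus[-r,r]^d\big)+2\sqrt d\,rLM^{-1/d}.
\]
Take $M_\beta=\lceil(\beta(1+L_\beta^d))^{1/2}\rceil$. Then $M_\beta/\beta\to0$ and $L_\beta^d/M_\beta\to0$. Letting $\beta\to\infty$ and then $r\to\infty$ shows that $q_{L_\beta,M_\beta}\to0$. By \eqref{eq:tv}, the hypothesis of Lemma~\ref{lem:crit} holds.

\step{Part (ii): Bounded costs.}
Lemma~\ref{lem:round} with $\sigma=\infty$, together with \eqref{eq:epsinf} and \eqref{eq:young}, gives
\begin{equation}\label{eq:cert}
\Wbc\le J(\widehat Q)\le F_\beta(Q)+\Delta .
\end{equation}
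Taking the infimum over $Q$ proves \eqref{eq:master}. The choice $L=0$, $M=1$ gives \eqref{eq:L0}.

If $\nu$ has a finite moment of order $p>1$, then $\inf_{|Z|\le M}\int\operatorname{dist}(y,Z)\,\nu(\dd y)\le\kappa_\nu M^{-1/d}$ for all $M\ge1$ \citep[Theorem~6.2]{GL00}. So $q_{L,M}$ is at most a constant times $LM^{-1/d}$. For $0<L<\infty$, take $M=\lceil(L\beta)^{d/(d+1)}\rceil$. Then
\[
LM^{-1/d}\le(L^d/\beta)^{1/(d+1)},\qquad M/\beta\le1/\beta+(L^d/\beta)^{1/(d+1)}.
\]
Together with \eqref{eq:L0} and the trivial bound $\Wbc-W_{\beta,L}\le R_0$, this proves the rate for all $L\in[0,\infty]$.

\step{Part (iii): Unbounded costs.}
Let $\psi_n(z)=\E_\mu[G_n\,|\,Y_n=z]$, computed from the kernels $T_k$, and define $\psi_n'$ likewise. Since $\widehat Q$ is exact, its expected cost from time $n$ onward, started at $(z,z')$, is at most $\psi_n(z)+\psi_n'(z')$. Integrating $c_k$ against \eqref{eq:tele} and summing over $k$ gives
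\begin{equation}\label{eq:env}
J(\widehat Q)\le J(Q)+\sum_n\E_{\widehat\pi}\int\big(\psi_n(z)+\psi_n'(z')\big)\,Z_n(\dd z,\dd z'\,|\,X_{n-1}).
\end{equation}

Fix $n$ and $x$, and use the notation of Section~\ref{app:round}. Put $k=\KL(T,Q^{(1)})$ and
\[
s^2=\int\psi^2\,\dd T,\qquad u^2=\int\frac{(t-v)_+^2}{t},\qquad w^2=\int\frac{(v-t)_+^2}{v}=\int(1-a)^2\,\dd Q^{(1)},
\]
where densities are integrated against their reference measure. Define $k',s',u',w'$ from the second marginal. Taylor's formula gives
\[
t\log(t/v)-t+v\ge\frac{(t-v)^2}{2\max\{t,v\}},
\]
so $u^2+w^2\le2k$ and $u'^2+w'^2\le2k'$. The first marginal of $Z$ is $T-\widetilde Q^{(1)}$. Since $a^2Q^{(1)}\le T$, Cauchy--Schwarz yields
\[
\int\psi(z)\,\dd Z=\int\psi\,(t-v)_++\int\psi(z)a(z)\big(1-a'(z')\big)\,\dd Q\le s(u+w').
\]
Similarly, $\int\psi'(z')\,\dd Z\le s'(u'+w)$. The sum of these two bounds is at most
\[
\sqrt{s^2+s'^2}\,\big(\sqrt{2k}+\sqrt{2k'}\big)\le\beta(k+k')+\frac{s^2+s'^2}{\beta}.
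\]
For $Q\in\cQ_0$, the quantity $k$ depends only on $y$, so its mean under $\widehat\pi$ is $K_n$. The mean of $s^2$ is $\E_\mu[\psi_n(Y_n)^2]\le\E_\mu[G_n^2]$. The same holds for $k'$ and $s'$. Inserting these in \eqref{eq:env} proves \eqref{eq:cert} with the present $\Delta$.

\step{Part (iv): Almost minimizers.}
We have $F_\beta(Q)\le\Wbc+\varepsilon$, so \eqref{eq:cert} gives the bound on $J(\widehat Q)$. Replacing $\beta$ by $\beta/2$ at most doubles $\Delta$. Hence \eqref{eq:cert} also gives
\[
\Wbc\le F_{\beta/2}(Q)+2\Delta\le\Wbc+\varepsilon-\frac\beta2K(Q)+2\Delta .
\]
Thus $K(Q)\le(4\Delta+2\varepsilon)/\beta$, and \eqref{eq:tv} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Call $\rho\in\Pi(\mu_0,\mu_0')$ \emph{invertible} if it is concentrated on
\[
\Gamma=\{(y,y'):\ y'=\varphi(y),\ y=\varphi'(y')\}
\]
for some Borel maps $\varphi,\varphi':S\to S$. In Parts (i) and (ii) the initial densities are bounded. So there is $b\ge1$ such that $\mu_0$ and $\mu_0'$ give mass at most $br^d$ to every ball of radius $r$.

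\step{Part (i): Rate.}
By Assumption~\ref{asm:reg} and the continuity of $V_1$, there are $g>0$ and open balls $B,B'$ such that $V_1<P_0(\bar x)-2g$ on $B\times B'$, $T_1(B\,|\,\bar y)>0$ and $T_1'(B'\,|\,\bar y')>0$. The functions $T_1(B\,|\,\cdot)$ and $T_1'(B'\,|\,\cdot)$ are lower semicontinuous. Hence there are $\theta>0$ and an open set $O\ni\bar x$ on which
\[
P_0(x)>P_0(\bar x)-g,\qquad T_1(B\,|\,y)>\theta,\qquad T_1'(B'\,|\,y')>\theta .
\]
Let $U(y)$ be $T_1(y)$ conditioned on $B$ when $T_1(B\,|\,y)>\theta$, and let $U(y)=T_1(y)$ otherwise. Define $U'$ likewise. On $O$,
\[
\int V_1\,\dd\big(U(y)\otimes U'(y')\big)\le P_0(x)-g .
\]

The density $u=\dd U(y)/\dd T_1(y)$ is at most $1/\theta$. Since $-\log(1+v)\le-v+v^2$ for $v\ge-1/2$, we have, for $0\le s\le\delta\le1/2$,
\[
\KL\big(T_1(y),(1-s)T_1(y)+sU(y)\big)\le s^2\int(u-1)^2\,\dd T_1(y)\le\delta^2/\theta .
\]
The same bound holds for $U'$.

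Take an invertible coupling $\rho$ at time $0$, the kernel of Lemma~\ref{lem:perturb} built from $Q_1^*$ at time $1$, and the optimal kernels $Q_n^*$ afterwards. This policy lies in $\cQ_L$, so
\[
W_{\beta,L}\le\int V_0\,\dd\rho-\delta g\,\rho(O)+\frac{2b\beta\delta^2}{\theta}\min\{1,(\delta/L)^d\}.
\]
Let $\rho$ converge weakly to $\rho^*$, using Lemma~\ref{lem:dense}. As $O$ is open, $\liminf\rho(O)\ge\rho^*(O)>0$. With $a_1=g\rho^*(O)$ and $a_2=2b/\theta$, we obtain
\[
\Wbc-W_{\beta,L}\ge\delta\Big(a_1-a_2\,\beta\delta\min\{1,(\delta/L)^d\}\Big)\qquad(0<\delta\le1/2).
\]
Put $r=\min\{1,\max\{1/\beta,(L^d/\beta)^{1/(d+1)}\}\}$, so that $r\ge\mathfrak r(\beta,L)/2$. Choose $\delta=a_3r$ with $a_3=\min\{1/2,a_1/(2a_2)\}$. Either $r\le1/\beta$ or $r^{d+1}\le L^d/\beta$. In both cases, $\beta\delta\min\{1,(\delta/L)^d\}\le a_3$. Therefore $\Wbc-W_{\beta,L}\ge a_1a_3\,\mathfrak r(\beta,L)/4$.

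\step{Part (ii): Collapse.}
Here $\tau=0$, so $\Wst$ is the stated minimum. Since $W_{\beta,L}\ge W_{\beta,\infty}$, Theorem~\ref{thm:limit}(i) gives the lower bound.

For the upper bound, fix $\varepsilon\in(0,1)$. By Lemma~\ref{lem:dense}, there is an invertible $\rho$ with $\int c_0\,\dd\rho\le\Wst+\varepsilon$. For $n\ge1$, choose $(z_n,z_n')$ with $c_n(z_n,z_n')<\varepsilon$ and $\mu_n(\{z_n\})=\mu_n'(\{z_n'\})=0$.

Set $Q_0=\rho$. Obtain $Q_1$ from Lemma~\ref{lem:perturb} with any exact kernel, $O=\X$, $\delta=1-\varepsilon$, and $U,U'$ the point masses at $z_1,z_1'$. We may take $h=\log(1/\varepsilon)$ there. For $n\ge2$, let $Q_n^{(1)}(x)$ be the point mass at $z_n$ if $y=z_{n-1}$, and $T_n(y)$ otherwise. Define $Q_n^{(2)}$ likewise, and couple the two independently. These kernels satisfy \eqref{eq:lip} with $L=0$ and carry no penalty.

With probability at least $1-\varepsilon$, the path equals $(z_n,z_n')$ at every $n\ge1$. Hence
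\[
W_{\beta,L}\le\Wst+(N+1)\varepsilon+\varepsilon R_1+2b\log(1/\varepsilon)\,\frac{\beta}{L^d}.
\]
Take $L=L_\beta$, let $\beta\to\infty$, and then let $\varepsilon\downarrow0$.

\step{Part (iii): Best constant.}
We work on one coordinate axis of $S$. Fix $\eta\in(0,1/2)$. Let $Y_n=\sum_{k\le n}2^k\xi_k$, where the $\xi_k$ are i.i.d.\ Bernoulli$(\frac12+\eta)$. Define $Y_n'$ in the same way with parameter $\frac12-\eta$. Take $c_n=r_n\min\{1,|y-y'|\}$. This cost is $0$ if all bits up to time $n$ agree, and $r_n$ otherwise. Put
\[
w(\eta_0,\dots,\eta_N)=\sum_nr_n\Big(1-\prod_{k\le n}(1-2\eta_k)\Big).
\]
Under a bi-causal coupling, the conditional probability that the next bits agree is at most $1-2\eta$. Maximal couplings attain this bound. Hence $\Wbc=w(\eta,\dots,\eta)$.

For large $\beta$, let $Q$ use maximal couplings of bits with parameters $\frac12\pm\eta_n$, where $\eta_n=\eta-R_n/(4\beta)$. Then $Q\in\cQ_0$ and $J(Q)=w(\eta_0,\dots,\eta_N)$. We have $\partial_kw(\eta,\dots,\eta)\ge2(1-2\eta)^NR_k$ and
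\[
K_n=K_n'=\frac{2(\eta-\eta_n)^2}{1-4\eta^2}+O(\beta^{-3}).
\]
Consequently,
\[
\liminf_{\beta\to\infty}\beta(\Wbc-W_{\beta,0})\ge\Big(\frac{(1-2\eta)^N}{2}-\frac1{4(1-4\eta^2)}\Big)\sum_nR_n^2 .
\]
The factor in parentheses tends to $1/4$ as $\eta\downarrow0$. \qed

\subsection{Supporting lemmas and proofs}\label{app:support2}

\begin{lemma}[From the product to an arbitrary coupling]\label{lem:transfer}
Let $\rho\in\Pi(\nu,\nu')$. Let $e:\X\to[0,1]$ be Borel, with $|e(y,y')-e(y,w)|\le d_L(y',w)$ for all $y,y',w$. Then, for every integer $M\ge1$,
\[
\int e\,\dd\rho\le2q_{L,M}(\nu')+\Big(M\int e^2\,\dd(\nu\otimes\nu')\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Take at most $M$ points $z_j$, and partition $S$ into their Voronoi cells $H_j$. Discard the $\nu'$-null cells. For $y',w\in H_j$,
\[
e(y,y')\le e(y,w)+d_L(y',z_j)+d_L(w,z_j).
\]
Average over $w\sim\nu'(\cdot\,|\,H_j)$, and then over $(y,y')\sim\rho$. The last two terms contribute $2\int\min_jd_L(\cdot,z_j)\,\dd\nu'$ in total.

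The average of the first term over $w$ is at most $\|e(y,\cdot)\|_{L^2(\nu')}\,\nu'(H_j)^{-1/2}$. The first factor depends only on $y$, and its squared $L^2(\rho)$ norm is $\int e^2\,\dd(\nu\otimes\nu')$. The second depends only on $y'$, and its squared $L^2(\rho)$ norm is $\sum_j1\le M$. Apply Cauchy--Schwarz and optimize over the points.
\end{proof}

The next fact is known \citep[see][]{P07,BPS25}. We include the short argument.

\begin{lemma}[Density of invertible couplings]\label{lem:dense}
If $\mu_0,\mu_0'$ are atomless, then invertible couplings are weakly dense in $\Pi(\mu_0,\mu_0')$.
\end{lemma}

\begin{proof}
Fix $\rho\in\Pi(\mu_0,\mu_0')$ and partition $S$ into cubes $I_i$ of side $r$. Since the marginals are atomless, there are disjoint Borel sets $I_{ij}\subset I_i$, and disjoint Borel sets $I'_{ij}\subset I_j$, with $\mu_0(I_{ij})=\mu_0'(I'_{ij})=\rho(I_i\times I_j)$. Any two atomless standard Borel probability spaces are isomorphic \citep[Theorem~17.41]{K95}. So each $I_{ij}$ of positive mass can be mapped onto $I'_{ij}$ by a measure-preserving Borel bijection. Together these maps define an invertible coupling that agrees with $\rho$ on the mass of every $I_i\times I_j$. Let $r\downarrow0$.
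\end{proof}

\begin{lemma}[Perturbation near a graph]\label{lem:perturb}
Suppose that $\mu_0,\mu_0'$ give mass at most $br^d$ to balls of radius $r$. Let $\rho$ be invertible, let $O\subset\X$ be Borel, and let $Q_1^*$ be an exact kernel. Fix $\delta\in(0,1)$ and $L\in[0,\infty]$. Let $U,U'$ be probability kernels on $S$ such that
\[
\KL\big(T_1(y),(1-s)T_1(y)+sU(y)\big)\le h\qquad\text{for all }y\in S,\ s\in[0,\delta],
\]
and likewise for $T_1',U'$. Then there is a kernel $Q_1$ satisfying \eqref{eq:lip} such that
\begin{equation}\label{eq:ongraph}
Q_1(x)=\big(1-\delta\one_O(x)\big)Q_1^*(x)+\delta\one_O(x)\,U(y)\otimes U'(y')\qquad\rho\text{-a.e.},
\end{equation}
and $K_1+K_1'\le2h\min\{1,b(\delta/L)^d\}$, where $\delta/0=\infty$.
\end{lemma}

\begin{proof}
Let $\varphi,\varphi',\Gamma$ be associated with $\rho$, and set
\[
s(x)=\one_O(y,\varphi(y))\big(\delta-d_L(y',\varphi(y))\big)_+,\qquad
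s'(x)=\one_O(\varphi'(y'),y')\big(\delta-d_L(y,\varphi'(y'))\big)_+ .
\]
Prescribe the marginals
\[
Q_1^{(1)}(x)=(1-s(x))T_1(y)+s(x)U(y),\qquad Q_1^{(2)}(x)=(1-s'(x))T_1'(y')+s'(x)U'(y').
\]
They satisfy \eqref{eq:lip}, because $s(y,\cdot)$ and $s'(\cdot,y')$ are $1$-Lipschitz for $d_L$. No regularity of $\varphi$ or $\varphi'$ is needed for this.

On $\Gamma$ we have $s=s'=\delta\one_O$, so the right-hand side of \eqref{eq:ongraph} has the prescribed marginals. Use it to define $Q_1$ on $\Gamma$. Off $\Gamma$, use the product of the prescribed marginals.

For each $y$, the set $\{y':s(y,y')>0\}$ has $\mu_0'$-measure at most $\min\{1,b(\delta/L)^d\}$. The divergence is at most $h$ on this set and vanishes elsewhere. Hence $K_1\le h\min\{1,b(\delta/L)^d\}$. The bound for $K_1'$ is symmetric.
\end{proof}

\end{document}
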